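# Which Sentropy Obeys the Sure-Thing Principle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Traditional entropies are singled out by axioms. Their similarity-sensitive counterparts ("sentropies"), the Leinster–Cobbold–Reeve diversity (LCR) and the Vendi score (VS), were introduced by formula, and Nguyen et al. asked which should be used. We give an axiomatic answer. At every order $0<q<\infty$, both measures are invariant, continuous, replicative and strictly modular. We add a sure-thing principle: if one attribute is at least as diverse as another in every reweighting of a dataset, then recording it produces a dataset that is at least as diverse, where similarities of joint records multiply.

On infinitely divisible similarity matrices, those that are positive semi-definite (PSD) at every scale, we prove that these five axioms hold for exactly one two-parameter family. It is the exponential of the Rényi entropy of the Gaussian-smoothed data minus that of the noise, and its parameters are the order and the scale. The axioms have no solution on all PSD similarity matrices, or on all finite metric spaces. LCR belongs to the family only at $q=2$, and VS only at $q=2,3$. For $1\le q<\infty$, however, LCR on infinitely divisible matrices lies between the members with half and twice its scale. For $0<q\le1$, VS can exceed any given member by an arbitrarily large factor.

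## I. Introduction

Shannon entropy owes its standing partly to a uniqueness theorem [2]. The Rényi entropies, in their effective-number form, have one too [3]. These theorems treat distinct elements as completely dissimilar, so they cannot distinguish two equally large datasets in which no element repeats.

Sentropy makes that distinction by using a similarity matrix, and there is more than one way to do so. Nguyen et al. [1] compared LCR [4, 5] with VS [6, 7]. They proved that VS bounds LCR at all non-negative orders, found that the two can be far apart, and recommended LCR as the default. They also discussed the order $q$ and the scale $k$ (their "half-distance") as free choices, the need for PSD matrices, and a reading of sentropy as fuzzy clustering. Behind all of these lies the question of which sentropies are possible in principle.

We settle that question under one additional requirement. Suppose that each image in a dataset can be tagged with either its scanner or its hospital. Suppose also that, however the images are reweighted, the scanners are at least as diverse as the hospitals. Then the images tagged by scanner should be at least as diverse as the images tagged by hospital. A violation would be a reversal akin to Simpson's paradox. Following Savage [8], we call the requirement the *sure-thing principle*.

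Together with four properties that LCR and VS already share, this principle determines sentropy up to $q$ and $k$ (Theorem 1). The axioms mention no logarithm, average, embedding or noise distribution. We then determine where solutions exist (Corollary 1) and how LCR and VS compare with them (Corollary 2 and Theorem 2). The Appendix treats rules other than multiplication for combining similarities.

## II. Related Work

A *similarity matrix* on a finite set $I$ is symmetric, with entries in $[0,1]$ and unit diagonal. A *dataset* is a pair $X=(p,Z)$, where $p$ is a probability vector on $I$. We write $\circ$ for entrywise products, $Z^{\circ k}$ for entrywise powers, and $|v|=\sum_i v_i$. We use the convention $0^0=1$.

### A. Traditional, similarity-insensitive entropy

The Hill number of order $q$ is $(\sum_{p_i>0}p_i^q)^{1/(1-q)}$, with limits taken at $q=1,\pm\infty$. We use the following characterization.

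**Leinster's theorem** [3, Theorem 7.4.3]. *Let a positive function on finite probability vectors be symmetric, unchanged by inserting zeros, continuous on positive vectors, and equal to $1$ on a single element. Suppose that forming $n$ equally weighted disjoint copies multiplies it by $n$. Suppose also that its value on a weighted disjoint union is a nondecreasing function of its values on the parts. Then it is the Hill number of some order $q\in[-\infty,\infty]$.*

### B. Similarity-sensitive entropy

#### 1. LCR and VS

With limits taken at $q=1$, the two measures are

$$
D_q(p,Z)=\Big(\sum_i p_i(Zp)_i^{q-1}\Big)^{\frac1{1-q}},\qquad
\mathrm{VS}_q(p,Z)=(\operatorname{tr}\rho^q)^{\frac1{1-q}},
$$

where $\rho_{ij}=\sqrt{p_ip_j}\,Z_{ij}$ and VS requires $Z$ to be PSD. The logarithm of VS appeared earlier in [9], which also used entrywise products for joint entropy and emphasized infinitely divisible kernels. Miller [10] studies conditioning for LCR and shows that concavity can fail even for positive definite matrices coming from a metric.

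Desirable properties of sentropy are listed in [4, 6, 11], and measures satisfying the list in [11] are constructed in [11, 12]. Those results verify axioms for particular formulas. They do not classify all solutions.

#### 2. Gaussian smoothing

Call $Z$ *infinitely divisible* if $Z^{\circ k}$ is PSD for every $k>0$. Letting $k\to0$ shows that such a matrix is a direct sum of blocks with positive entries. By Schoenberg's theorem [13], a positive block is infinitely divisible exactly when

$$
Z_{ij}=\exp(-\|x_i-x_j\|^2/4)
$$

for some points $x_i\in\mathbb R^m$. The matrices $e^{-k\|a_i-a_j\|_2}$ used in [1] are of this kind, with $x_i$ an embedding of the data $a_i$.

Place each block in its own copy of $\mathbb R^m$, and let $\varphi_i$ be the standard Gaussian density centered at $x_i$. With $h_q$ the differential Rényi entropy, define

$$
G_q(p,Z)=\exp\Big(h_q\big(\textstyle\sum_i p_i\varphi_i\big)-h_q(\varphi_1)\Big),\qquad 0<q<\infty. \tag{1}
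$$

This is unchanged by isometries and by adding dimensions, so it depends only on $(p,Z)$.

Put $u_i(y)=e^{-\|y-x_i\|^2/2}$ on the copy containing $x_i$, and $u_i=0$ elsewhere. Let $d\sigma=(q/2\pi)^{m/2}dy$. Completing the square gives

$$
\int\prod_i u_i^{b_i}\,d\sigma=\prod_{i<j}Z_{ij}^{2b_ib_j/q}
\qquad (b\ge0,\ |b|=q). \tag{2}
$$

Within a single block, (2) holds for all real $b$ with sum $q$. For an integer $q\ge2$, it yields

$$
G_q(p,Z)^{1-q}=\sum_{i_1,\dots,i_q}p_{i_1}\cdots p_{i_q}\prod_{s<t}Z_{i_si_t}^{2/q}. \tag{3}
$$

At these orders we use (3) to define $G_q$ for every similarity matrix.

The quantity (1) is not new. Its logarithm is Sibson's information of order $1/q$ for a Gaussian channel [14], and it is a normalized Parzen-window entropy [15]. Aishwarya and Li [16] proved that it cannot increase when the points $x_i$ are contracted. Kolchinsky and Tracey [17] bounded it by pairwise formulas at $q=1$. Our main contribution is that the axioms below force it.

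## III. Theorem: five axioms determine sentropy up to order and scale

Let $B(z)$ be the $2\times2$ similarity matrix with off-diagonal entry $z$. A map $\tau:J\to I$ gives a pullback $(\tau^*Z)_{ab}=Z_{\tau(a)\tau(b)}$ and a pushforward $(\tau_*v)_i=\sum_{\tau(a)=i}v_a$.

A *domain* is a class $\mathcal C$ of similarity matrices that contains every $B(z)$, $0\le z\le1$, and is closed under pullbacks and entrywise products. Examples are all similarity matrices, the PSD ones, the infinitely divisible ones, and the matrices $e^{-d}$ with $d$ a metric (allowing distances $0$ and $\infty$).

Every domain contains the *cut matrices* $C_A(z)$, whose entry is $z$ when exactly one index lies in $A$, and $1$ otherwise. It therefore contains the identity matrices $\mathrm{Id}$. It is closed under Kronecker products. It is also closed under direct sums, since $Z\oplus W$ is a pullback of $B(0)\otimes Z\otimes W$.

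An *attribute* of $I$ is a pair $Y=(T,W)$. Here $W\in\mathcal C$ is a similarity matrix on a set $J$ of values, and $T_{ij}$ is the probability that element $i$ has value $j$. If the elements have frequencies $r$, the values form the dataset $Y(r)=(rT,W)$. Recording the attribute alongside $X=(p,Z)$ gives the dataset

$$
X\vee Y=\big((p_iT_{ij})_{ij},\ Z\otimes W\big).
$$

Let $S$ assign an effective number in $[1,\infty)$ to every dataset with matrix in $\mathcal C$. The axioms are as follows.

- **A1 (invariance).** $S(p,\tau^*Z)=S(\tau_*p,Z)$. That is, relabeling, deleting absent elements and merging identical elements have no effect.
- **A2 (continuity).** For each $I$, $S$ is continuous in $(p,Z)$.
- **A3 (replication).** A single element has value $1$. Forming $n$ equally weighted, completely dissimilar copies of a dataset multiplies its value by $n$.
- **A4 (strict modularity).** For fixed weights $w_c>0$ with sum $1$, the value $S(\bigoplus_c w_cp_c,\bigoplus_c Z_c)$ depends only on the numbers $S(p_c,Z_c)$ and is strictly increasing in each.
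- **A5 (sure-thing principle).** If $S(Y(r))\ge S(Y'(r))$ for every probability vector $r$ on $I$, then $S(X\vee Y)\ge S(X\vee Y')$ for every dataset $X$ on $I$.

LCR and VS satisfy A1–A4 for $0<q<\infty$. When $X$ has the identity matrix, A5 follows from A1 and A4 by taking point masses for $r$. In particular, the Hill numbers of these orders obey it.

**Theorem 1.** *Let $\mathcal C$ be a domain.*

*(a) If $S$ satisfies A1–A5 on $\mathcal C$, then there are $q,k\in(0,\infty)$ such that*

$$
S(p,Z)=G_q(p,Z^{\circ k})\qquad\text{for all }p\text{ and all }Z\in\mathcal C .
$$

*Moreover, either $q\in\{2,3,\dots\}$ or every matrix in $\mathcal C$ is infinitely divisible, so the right side is defined.*

*(b) If every matrix in $\mathcal C$ is infinitely divisible, then each of these functions satisfies A1–A5.*

The proof turns A5 into a chain rule, extracts multiplicative moments from that rule, and computes them from an identity on four points. The first step resembles Harsanyi's aggregation argument [18]. At $q=1$ the moments are the Hellinger transform of a statistical experiment [19]. The identity expresses the two familiar cut decompositions of the regular tetrahedron [20].

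In Lemmas 1–4, $S$ satisfies A1–A5. Given $q\in(0,\infty)$, put

$$
f(x)=\begin{cases}x^q,&q\ne1,\\ x\log x,&q=1,\end{cases}
\qquad \psi(v)=f(|v|)-\sum_i f(v_i).
$$

In both cases $\psi$ is continuous and homogeneous of degree $q$ on nonnegative vectors. For $v\ge0$, define

$$
\Phi(v,Z)=s\,f(|v|/s),\qquad s=S(v/|v|,Z),
$$

with $\Phi(0,Z)=0$. This function is continuous and invariant in the sense of A1. On probability vectors it equals $S^{1-q}$ or $-\log S$, so it is a strictly monotone function of $S$. It scales as

$$
\Phi(tv,Z)=\begin{cases}t^q\,\Phi(v,Z),&q\ne1,\\ t\,\Phi(v,Z)+f(t)|v|,&q=1.\end{cases} \tag{4}
$$

**Lemma 1.** *There is $q\in(0,\infty)$ for which $\Phi(v,\mathrm{Id})=\sum_i f(v_i)$ and*

$$
\Phi\big(\textstyle\bigoplus_c v_c,\bigoplus_c Z_c\big)=\sum_c\Phi(v_c,Z_c).
$$

*Proof.* By Leinster's theorem, $S(\cdot,\mathrm{Id})$ is a Hill number of some order $q$. If $q\le0$, its value at $(1-\varepsilon,\varepsilon)$ is at least $2$, contradicting continuity at $\varepsilon=0$. If $q=\infty$, it takes the same value at $(\frac12,\frac12)$ and $(\frac12,\frac14,\frac14)$, contradicting strictness in A4. This proves the first formula, and hence the second for identity blocks.

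Hill numbers of order $q$ take every value in $[1,\infty)$. We may therefore replace each nonzero block by an identity block with the same mass and the same value of $S$. By A4, neither side of the second formula changes. ∎

Fix this $q$ from now on.

**Lemma 2 (chain rule).** *For every $Z\in\mathcal C$ on $I$ there are a finite, compactly supported measure $\mu$ on $[0,\infty)^I$ and a vector $\ell$ such that $\int u_i^q\,d\mu=1$ for all $i$, and*

$$
\Phi(V,Z\otimes W)=\int\Phi(uV,W)\,d\mu(u)+\ell\cdot V\mathbf 1 \tag{5}
$$

*for every $W\in\mathcal C$ on a set $J$ and every nonnegative $I\times J$ matrix $V$. If $q\ne1$, then $\ell=0$.*

*Proof.* Let $n=|I|$ and let $p$ be uniform on $I$. Put $c_0=0$ if $q\ne1$, and $c_0=\Phi(p,Z)$ if $q=1$. To an attribute $Y=(T,W)$ associate the pair

$$
F_Y(r)=\Phi(rT,W),\qquad \Lambda_Y=\Phi(T/n,Z\otimes W)-c_0 .
$$

The function $F_Y$ is continuous on the simplex. By A5, $F_Y\ge F_{Y'}$ implies $\Lambda_Y\ge\Lambda_{Y'}$.

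*Step 1: linear combinations.* The *mixture* of attributes $Y_a$ with probability weights $\pi_a$ is the attribute with $T=(\pi_1T_1\,|\,\pi_2T_2\,|\cdots)$ and $W=\bigoplus_aW_a$. By Lemma 1 and (4), its pair is

$$
\begin{cases}
\sum_a\pi_a^q\,(F_a,\Lambda_a),&q\ne1,\\[2pt]
\sum_a\pi_a(F_a,\Lambda_a)+\big(\sum_af(\pi_a)\big)(1,1),&q=1.
\end{cases}
$$

The one-valued attribute has pair $(1,\Phi(p,Z))$ if $q\ne1$, and $(0,0)$ if $q=1$. We claim that, for positive coefficients,

$$
\sum_a\alpha_aF_a\ge\sum_b\alpha'_bF'_b
\quad\Longrightarrow\quad
\sum_a\alpha_a\Lambda_a\ge\sum_b\alpha'_b\Lambda'_b. \tag{6}
$$

By adding multiples of the one-valued attribute, we may assume that both sums are nonempty and, if $q=1$, that $\sum\alpha_a=\sum\alpha'_b$. Mix the attributes on each side with weights proportional to the $1/q$-th powers of their coefficients.

If $q\ne1$, the two resulting pairs are positive multiples of the two combinations in (6). Mixing an attribute with copies of itself multiplies its pair by any chosen number in $(0,1]$ if $q>1$, or in $[1,\infty)$ if $q<1$. So the two multiples can be made equal.

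If $q=1$, the multiples already agree, but each pair has an added multiple of $(1,1)$. Self-mixing lowers this term by any chosen amount, so the added terms can be made equal. In either case A5 now gives (6).

*Step 2: a measure.* By (6), $F_Y\mapsto\Lambda_Y$ extends to a well-defined positive linear functional on the span of the $F_Y$. This span contains the constants, because a fair coin is an attribute. By the Hahn–Banach and Riesz theorems, the functional is integration against a finite positive measure on the simplex. Let $\mu$ be the image of that measure under $r\mapsto nr$, and set

$$
E(V,W)=\Phi(V,Z\otimes W)-\int\Phi(uV,W)\,d\mu(u).
$$

Then $E(V,W)=c_0$ whenever $V\mathbf 1=p$.

*Step 3: arbitrary row sums.* By Lemma 1, $E$ is additive when the matrices $V$ are concatenated and the matrices $W$ are summed directly. Write $e(v)$ for its value on a single column $v$.

If $V\mathbf 1\le p$, appending the column $p-V\mathbf 1$ gives $E(V,W)=c_0-e(p-V\mathbf 1)$. The same applies to the single column $V\mathbf 1$, so $E(V,W)=e(V\mathbf 1)$. Taking two columns and $W=\mathrm{Id}$ shows that $e(v+v')=e(v)+e(v')$ when $v+v'\le p$. By continuity, $e(v)=\ell\cdot v$ on $0\le v\le p$ for some $\ell$.

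If $q\ne1$, then $E$ is homogeneous of degree $q$ in $V$. Hence $\ell=0$ and $E$ vanishes identically. A single column supported at $i$ gives $\int u_i^q\,d\mu=1$.

If $q=1$, then (4) gives

$$
E(tV,W)=tE(V,W)+f(t)\sum_i(V\mathbf 1)_i\Big(1-\int u_i\,d\mu\Big).
$$

Linearity of $e$ forces $\int u_i\,d\mu=1$. Thus $E$ is homogeneous of degree one and equals $\ell\cdot V\mathbf 1$ everywhere. ∎

Say that a finite, compactly supported measure $\mu$ on $[0,\infty)^I$ *represents* $Z$ if $\int u_i^q\,d\mu=1$ for all $i$ and $\Phi(v,Z)-\int f(u\cdot v)\,d\mu$ is linear in $v\ge0$. Lemma 2 with one column provides such a measure. Evaluating on coordinate vectors identifies the linear term and gives

$$
\Phi(v,Z)=\sum_if(v_i)+\int\psi(u\circ v)\,d\mu(u). \tag{7}
$$

By (1), the function $\Phi$ built from $G_q$ also has the form (7), with $u=u(y)$ and $\sigma$ in place of $\mu$.

Call $b\ge0$ *admissible* if $|b|=q$ and, in case $q\in\{2,3,\dots\}$, its entries are integers.

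**Lemma 3.** *For admissible $b$, the number $M_Z(b)=\int\prod_iu_i^{b_i}\,d\mu$ is determined by the function $\Phi(\cdot,Z)$, whichever representing measure is used. It lies in $[0,1]$ and satisfies*

$$
M_{\tau^*Z}(b)=M_Z(\tau_*b),\qquad M_{Z\circ W}(b)=M_Z(b)\,M_W(b). \tag{8}
$$

*Proof.* If $\mu$ represents $Z$, then by A1 its image under $u\mapsto(u_{\tau(a)})_a$ represents $\tau^*Z$. For the first assertion we may therefore restrict to the support of $b$ and assume $b>0$.

If $q\in\{2,3,\dots\}$, then $M_Z(b)$ is the coefficient of $v^b$ in the polynomial $\Phi(v,Z)$, divided by a multinomial coefficient.

Otherwise, choose an integer $a>q+1$ and put $N=a|I|$. Then $f^{(N)}(x)=Cx^{q-N}$ with $C\ne0$. For $v>0$,

$$
\Big(\prod_i\partial_{v_i}^a\Big)\Phi(v,Z)=C\int_{u>0}\Big(\prod_iu_i^a\Big)(u\cdot v)^{q-N}\,d\mu(u). \tag{9}
$$

Differentiation under the integral is justified because each derivative of $f(u\cdot v)$ is bounded for bounded $u$, locally uniformly in $v>0$.

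Put $\beta_i=a-b_i>0$, so that $|\beta|=N-q$. If $v$ has the Dirichlet distribution with parameter $\beta$, the Feynman parameter formula states that $\mathbb E\,(u\cdot v)^{-|\beta|}=\prod_iu_i^{-\beta_i}$ for $u>0$. By Tonelli's theorem, the average of (9) over this distribution is $C\,M_Z(b)$. This proves the first assertion, and the pullback rule follows.

Hölder's inequality gives $M_Z(b)\le1$. Finally, take $V=\operatorname{diag}(v)$ in (5), and let $\mu'$ represent $W$. By A1, up to terms linear in $v$,

$$
\Phi(v,Z\circ W)=\int\Phi(u\circ v,W)\,d\mu(u)=\iint f\big((u\circ u')\cdot v\big)\,d\mu'(u')\,d\mu(u).
$$

So the image of $\mu\times\mu'$ under $(u,u')\mapsto u\circ u'$ represents $Z\circ W$. This gives the product rule. ∎

**Lemma 4.** *There is $\kappa\in(0,\infty)$ such that, for all $Z\in\mathcal C$ and all admissible $b$,*

$$
M_Z(b)=\prod_{i<j}Z_{ij}^{\kappa b_ib_j}. \tag{10}
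$$

*Proof. Step 1: two points.* For admissible $(a,q-a)$, the map $z\mapsto M_{B(z)}(a,q-a)$ is multiplicative from $(0,1]$ to $[0,1]$. It equals $1$ at $z=1$, because $B(1)$ is a pullback of the $1\times1$ matrix. Hence it either vanishes on $(0,1)$ or equals $z^{\gamma(a)}$ with $0\le\gamma(a)<\infty$.

In the first case $0<a<q$ and $u_1u_2=0$ almost everywhere. By (7), $S((\frac12,\frac12),B(z))=2$ for all $0<z<1$, contradicting continuity at $z=1$. So the second case holds. Clearly $\gamma(a)=\gamma(q-a)$ and $\gamma(0)=0$.

*Step 2: four points.* On $\{1,2,3,4\}$,

$$
C_{\{1,2\}}(z)\circ C_{\{1,3\}}(z)\circ C_{\{2,3\}}(z)
=C_{\{1\}}(z)\circ C_{\{2\}}(z)\circ C_{\{3\}}(z)\circ C_{\{4\}}(z), \tag{11}
$$

since every off-diagonal entry on each side is $z^2$. Apply (8) with $b=(a,h,h,q-a-2h)$ to obtain

$$
\gamma(a+2h)-2\gamma(a+h)+\gamma(a)=\gamma(2h)-2\gamma(h).
$$

On an equally spaced admissible grid from $0$ to $q$, the function $\gamma$ thus has constant second differences and vanishes at both ends. On that grid it equals $\kappa\,a(q-a)$ for some $\kappa\ge0$.

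If $q\in\{2,3,\dots\}$, take $h=1$. Otherwise take the nested grids $h=q2^{-j}$, $j\ge1$, which give the same $\kappa$. By dominated convergence $\gamma$ is continuous on $(0,q)$, so the formula holds throughout.

If $\kappa=0$, equality in Hölder's inequality gives $u_1=u_2$ almost everywhere. Then (7) gives $S(\cdot,B(z))=1$ for every $z>0$, contradicting continuity at $z=0$. Hence $\kappa>0$. We have proved (10) for cut matrices with $z>0$, and therefore for their products.

*Step 3: general matrices.* If $Z$ has positive entries, put $w_{ij}=\sqrt{Z_{ij}}$. Comparing entries shows that

$$
Z\circ\prod_{i<j}C_{\{i,j\}}(w_{ij})=\prod_{i<j}\big(C_{\{i\}}(w_{ij})\circ C_{\{j\}}(w_{ij})\big), \tag{12}
$$

where all products are entrywise. Both sides of (10) are multiplicative in $Z$, and they are equal and positive on these cut matrices. So (10) holds for $Z$.

The matrix $B(0)$ is represented by unit masses at $(1,0)$ and $(0,1)$. By Lemma 3, $Z_{ij}=0$ therefore implies $u_iu_j=0$ almost everywhere. If such a pair lies in the support of $b$, both sides of (10) vanish. If not, restrict to that support and use the positive case. ∎

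### Proof of Theorem 1

For part (a), put $k=q\kappa/2$. Then the right side of (10) is the right side of (2) for $Z^{\circ k}$. Let $\mu$ represent $Z$.

#### Case 1: $q\in\{2,3,\dots\}$

Expand $S(p,Z)^{1-q}=\int(u\cdot p)^q\,d\mu$ and apply (10). The result is (3) for $Z^{\circ k}$.

#### Case 2: any other $q$, with all entries of $Z$ positive

Let $b>0$ tend to $q$ times the $i$-th coordinate vector in (10). This gives $\int_{u>0}u_i^q\,d\mu=1$ for every $i$. So almost every $u$ is either zero or strictly positive.

Under the probability measure $u_1^q\,d\mu$, let $\xi_j=\log(u_j/u_1)$. Write $d_{ij}=-\log Z_{ij}$. On the open set where $b_j>0$ for $j\ge2$ and $\sum_{j\ge2}b_j<q$, equation (10) reads

$$
\log\mathbb E\exp\Big(\sum_{j\ge2}b_j\xi_j\Big)
=-\kappa q\sum_{j\ge2}b_jd_{1j}+\frac\kappa2\sum_{j,l\ge2}b_jb_l\,(d_{1j}+d_{1l}-d_{jl}). \tag{13}
$$

The logarithm of a Laplace transform is convex, so the matrix $\Gamma_{jl}=d_{1j}+d_{1l}-d_{jl}$ is PSD. Take $x_1=0$ and vectors $x_j$ with Gram matrix $2\Gamma$. Then $d_{ij}=\|x_i-x_j\|^2/4$, so $Z$ is infinitely divisible.

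A Laplace transform on an open set determines the distribution, so (13) determines the law of $\xi$. By (7) and homogeneity,

$$
\Phi(v,Z)=\sum_if(v_i)+\mathbb E\,\psi\big((e^{\xi_i}v_i)_i\big).
$$

The same formula holds for $G_q(\cdot,Z^{\circ k})$, whose vector $\xi$ also satisfies (13), by (2). The two functions are therefore equal.

#### Case 3: any other $q$, with zero entries allowed

If $Z_{ij}>0$, Case 2 applied to the pair $\{i,j\}$ shows that the sets $\{u_i>0\}$ and $\{u_j>0\}$ agree up to a null set. If $Z_{ij}=0$, they are disjoint up to a null set. Each has positive measure, so nonzero similarity is transitive. Thus $Z$ is a direct sum of positive blocks. Case 2 and Lemma 1 complete part (a).

#### The converse

The map $Z\mapsto Z^{\circ k}$ is continuous and commutes with pullbacks and products, so we may take $k=1$. Let $\Phi$ now be built from $G_q$.

Jensen's inequality gives $G_q\ge1$, and A1 is immediate from (1). Different blocks occupy different copies of $\mathbb R^m$, so $\Phi$ is additive over direct sums. This gives A3 and A4.

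For A5, the functions associated with $Z\otimes W$ are the products $u_i(y)u'_j(y')$. Integrating over $y'$ first gives (5), with $\sigma$ in place of $\mu$ and with $\ell$ independent of $V$ and $W$. For $V=\operatorname{diag}(p)T$, we have

$$
u(y)V=(u(y)\cdot p)\,r_yT,\qquad r_y=\frac{u(y)\circ p}{u(y)\cdot p},
$$

whenever the denominator is nonzero, and $u(y)V=0$ otherwise. Neither the scalar nor $r_y$ depends on the attribute. By (4), the hypothesis of A5 compares the two integrands pointwise. Integration gives the conclusion.

For A2, let $(p^{(s)},Z^{(s)})\to(p,Z)$, and let $A_c$ be the positive blocks of $Z$. In (7), split

$$
\psi(w)=\sum_c\psi(w|_{A_c})+\chi(w).
$$

On each $A_c$, the Euclidean configurations can be chosen to converge, by taking square roots of their Gram matrices. Since $|\psi(w)|\le C|w|^q$, the corresponding integrals converge by dominated convergence.

The function $\chi$ is continuous and homogeneous of degree $q$, and it vanishes on vectors supported in one block. By compactness of the simplex, for each $\eta>0$ there is $C_\eta$ with

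$$
|\chi(w)|\le\eta\sum_iw_i^q+C_\eta\sum_{i,j:\,Z_{ij}=0}(w_iw_j)^{q/2}.
$$

By (2), the contribution of $\chi$ is at most $\eta+C_\eta\sum_{Z_{ij}=0}(Z^{(s)}_{ij})^{q/2}$ in absolute value. It therefore tends to zero, which proves A2. ∎

### Where solutions exist

**Corollary 1.**

*(a) A domain closed under $Z\mapsto Z^{\circ t}$ for all $t>0$ carries a solution of A1–A5 if and only if all its matrices are infinitely divisible. In particular, there is no solution on the domain of all finite metric spaces.*

*(b) There is no solution on any domain containing all PSD similarity matrices.*

*Proof.* (a) By Theorem 1, only necessity for integer $q\ge2$ remains. For fixed $l$, the matrix

$$
\int u_iu_ju_l^{q-2}\,d\mu=Z_{ij}^\kappa\,(Z_{il}Z_{jl})^{\kappa(q-2)}
$$

is PSD in $(i,j)$. Hence $Z^{\circ\kappa}$ is PSD on $\{i:Z_{il}>0\}$. Applying this to every $Z^{\circ t}$ shows that $Z$ is infinitely divisible on that set. Its restriction there has a positive row, so it is a single positive block. As $l$ was arbitrary, $Z$ is a direct sum of infinitely divisible blocks.

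The path metric $d$ of the graph $K_{2,3}$ is not a squared Euclidean distance, since $c=(3,3,-2,-2,-2)$ has sum zero and $c^\top dc=12>0$. So $e^{-d}$ is not infinitely divisible.

(b) For $m$ divisible by $4$, let $p$ be uniform on $\{\pm1\}^m$ and put $Z_{xy}=\langle x,y\rangle^2/m^2$. This matrix is PSD. It is not infinitely divisible, since nonzero similarity is not transitive. Any solution must therefore have integer order $q\ge2$.

The probability that $q$ independent points include an orthogonal pair tends to zero as $m\to\infty$. Every nonzero entry of $Z$ is at least $m^{-2}$. So (3) gives

$$
\Phi(p,Z)\ge(1-o(1))\,m^{-\kappa q(q-1)}.
$$

Frankl and Rödl [21] proved that, for some $\delta<1$ and all large $m$ divisible by $4$, a subset of $\{\pm1\}^m$ without an orthogonal pair has density at most $\delta^m$. The support of almost every $u$ is such a subset. Hölder's inequality gives

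$$
\Phi(p,Z)=\int(u\cdot p)^q\,d\mu\le\delta^{m(q-1)}\sum_xp_x\int u_x^q\,d\mu=\delta^{m(q-1)}.
$$

The two bounds conflict for large $m$. ∎

## IV. Testing LCR and VS against the axioms

### A. Which orders obey the principle

**Corollary 2.** *Let $0<q<\infty$. On the infinitely divisible domain, LCR satisfies A5 exactly when $q=2$, and VS satisfies A5 exactly when $q\in\{2,3\}$. For $q\ne2$, recording a two-valued label can multiply LCR by an arbitrarily large factor.*

*Proof.* Equation (3) gives the positive cases:

$$
D_2(p,Z)=G_2(p,Z),\qquad \mathrm{VS}_2(p,Z)=G_2(p,Z^{\circ2}),\qquad \mathrm{VS}_3(p,Z)=G_3(p,Z^{\circ3/2}).
$$

*LCR.* Let $X$ have one hub of mass $\varepsilon$ and $n$ leaves that share the remaining mass equally. Give each hub–leaf pair similarity $z$ and each pair of leaves similarity $z^2$. This is a product of cut matrices.

Let $Y$ be the label "hub or leaf", with completely dissimilar values. Its diversity is at most that of a fair coin in every reweighting. So A3 and A5 would imply $D_q(X\vee Y)\le2D_q(X)$. For $q\ne1$, letting $n\to\infty$ gives

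$$
\begin{aligned}
D_q(X)^{1-q}&\to\big(\varepsilon+(1-\varepsilon)z\big)^{q-1}\big(\varepsilon+(1-\varepsilon)z^{q-1}\big),\\
D_q(X\vee Y)^{1-q}&\to\varepsilon^q+(1-\varepsilon)^qz^{2(q-1)}.
\end{aligned}
$$

Now let $z\to0$.

- For $q<1$, take $\varepsilon=\frac12$. The ratio $D_q(X\vee Y)/D_q(X)$ has order $z^{-1}$.
- For $q=1$, take $\varepsilon=\frac12$. The corresponding geometric means give a ratio of order $z^{-1/2}$.
- For $q>1$, take $\varepsilon=z^{2(q-1)/q}$, so that the second limit is at most $2\varepsilon^q$. If $q<2$, the first is at least $(1-\varepsilon)\varepsilon^{q-1}z^{q-1}$, and $z^{q-1}/\varepsilon\to\infty$. If $q>2$, the first is at least $\varepsilon z^{q-1}$, and $z/\varepsilon\to\infty$.

For every $q\ne2$, the ratio is unbounded.

*VS.* If A5 holds, Theorem 1 gives $\mathrm{VS}_q(p,Z)=G_q(p,Z^{\circ k})$ for some $k$. The orders agree because the values on identity matrices agree.

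Take $v=(1,\varepsilon)$ and $Z=B(z)$ with $0<z<1$. For $G_q$, the function $\Phi$ equals $\mathbb Ef(1+\varepsilon e^\xi)$ with $\xi$ Gaussian, plus an affine term when $q=1$. It thus has a second-order expansion at $\varepsilon=0$. For VS it equals $f(\lambda_+)+f(\lambda_-)$, where

$$
\lambda_+=1+\varepsilon z^2+\varepsilon^2z^2(1-z^2)+O(\varepsilon^3),\qquad
\lambda_-=\varepsilon(1-z^2)+O(\varepsilon^2).
$$

If $q<2$, the term $f(\lambda_-)$ has no such expansion, a contradiction.

If $q>2$, put $s=z^{2k/q}$ and compare coefficients using (2):

$$
s^{q-1}=z^2,\qquad \frac{q-1}2\,s^{2(q-2)}=z^2+\frac{q-3}2\,z^4 .
$$

Letting $z\to0$ forces $4(q-2)/(q-1)=2$, that is, $q=3$. ∎

### B. LCR is correct up to a bounded change of scale

Although LCR can violate A5 badly at a fixed scale, it stays close to $G_q$ if the scale may vary. The case $q=1$ of the inequalities in (a) is due to Kolchinsky and Tracey [17], and our proof extends their use of Jensen's inequality.

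**Theorem 2.** *Let $0<q<\infty$ and $c=\frac2q\max(1,q-1)$.*

*(a) For every dataset with infinitely divisible $Z$,*

$$
D_q(p,Z^{\circ1/c})\le G_q(p,Z)\le D_q(p,Z^{\circ c}).
$$

*In particular, for $q\ge1$,*

$$
G_q(p,Z^{\circ1/2})\le D_q(p,Z)\le G_q(p,Z^{\circ2}).
$$

*(b) For $q\le1$ and every $k>0$, the ratio $\mathrm{VS}_q(p,Z)/G_q(p,Z^{\circ k})$ is unbounded over such datasets.*

*Proof.* (a) By invariance and modularity, assume that $p>0$ and $Z$ is one positive block. Put $\theta=q-1$. Let $\|\cdot\|_{\theta,i}$ be the power mean of order $\theta$ under $u_i^q\,d\sigma$, read as the geometric mean if $\theta=0$. For $t>0$, define

$$
L_{i,t}=\sum_jp_j(u_j/u_i)^t .
$$

Let $P(t)$ be the $p$-weighted power mean of order $\theta$ of the numbers $\|L_{i,t}\|_{\theta,i}$. Then $P(1)=1/G_q(p,Z)$, while $1/D_q(p,Z^{\circ s})$ is the same mean of the numbers $(Z^{\circ s}p)_i$. Equation (2) gives, for every real $a$,

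$$
\|(u_j/u_i)^t\|_{a,i}=Z_{ij}^{2t(q-ta)/q}. \tag{14}
$$

For the upper bound on $G_q$, use the reverse Minkowski inequality if $\theta\le1$, and $\|\cdot\|_{\theta,i}\ge\|\cdot\|_{1,i}$ if $\theta\ge1$. In both cases (14) gives $\|L_{i,1}\|_{\theta,i}\ge(Z^{\circ c}p)_i$.

For the lower bound, we first show that $P(1)\le P(t)$. At each $y$, the function $K(s)=\log\sum_jp_ju_j^s$ is convex, and

$$
\sum_ip_iu_i^qL_{i,t}^\theta=\exp\big(K(q-t\theta)+\theta K(t)\big).
$$

At $t=1$ the exponent is $qK(1)$. By convexity, the exponent is at least $qK(1)$ when $\theta>0$, and at most $qK(1)$ when $-1<\theta<0$. Integrating and raising to the power $1/\theta$ proves the claim for $\theta\ne0$. For $\theta=0$, integrate instead

$$
\sum_ip_iu_i\log\frac{L_{i,t}}{L_{i,1}}=e^{K(1)}\big(K(t)-K(1)-(t-1)K'(1)\big)\ge0 .
$$

Now take $a=\max(1,\theta)$ and $t=q/(2a)=1/c$. Minkowski's inequality and (14) give

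$$
\|L_{i,t}\|_{\theta,i}\le\|L_{i,t}\|_{a,i}\le(Z^{\circ1/c}p)_i ,
$$

which proves the lower bound. The second display in (a) follows because $c\le2$ for $q\ge1$ and LCR decreases as similarities increase.

(b) Take $n$ equally frequent elements with all off-diagonal similarities equal to $z\in(0,1)$. By (a), $G_q(p,Z^{\circ k})\le z^{-ck}$ for every $n$. The matrix $\rho$ has eigenvalue $(1-z)/n$ with multiplicity $n-1$. Hence

$$
\mathrm{VS}_q\ge\mathrm{VS}_1\ge n^{(1-z)(1-1/n)}\longrightarrow\infty. \qquad ∎
$$

## V. Discussion

### A. Sentropy and fuzzy clustering

Nguyen et al. [1] interpret LCR as a fuzzy clustering with one cluster per element. Lemma 2 shows that every solution of the axioms comes with a fuzzy clustering. At $q=1$, it reads

$$
\log S(X\vee Y)=\log S(X)+\int\log S\big(Y(r_u)\big)\,(u\cdot p)\,d\mu(u),\qquad r_u=\frac{u\circ p}{u\cdot p}.
$$

Element $i$ belongs to cluster $u$ with membership $u_i\,d\mu(u)$, and its memberships total one. This is Shannon's chain rule with fuzzy clusters in place of a partition. By Theorem 1, the clusters can be taken to be Gaussian, with one centered at every point of the embedding space.

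This also gives a partition of sentropy across classes. The quantity $\log G_1$ is the mutual information between an element and its noisy position. Its pooled value minus its average within-class value is the mutual information between the class and that position. The between-class component therefore always lies between zero and the Shannon entropy of the class sizes.

### B. The effect of scaling $Z$

No argument from A1–A5 can select a value of $k$, because every $k>0$ satisfies them. They do require a single value: a weighted average over scales is a solution only if it coincides with some $G_q(p,Z^{\circ k})$.

Corollary 1 also clarifies the role of positive semi-definiteness. It is not assumed, and it does not suffice. If the investigator is free to rescale, the exact requirement is that $Z$ remain PSD at every scale.

### C. Limitations

The axioms exclude the endpoint orders $0$ and $\infty$, and we consider only symmetric similarities. An investigator may also reject A5, for example when the eigenvalue spectrum is itself the object of interest.

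At non-integer orders and at $q=1$, evaluating $G_q$ involves a Gaussian integral. The identity $P(1)=1/G_q$ gives a way to sample it. Let $\zeta$ be a centered Gaussian vector with $\operatorname{Var}(\zeta_i-\zeta_j)=-4\log Z_{ij}$, where $Z$ is a positive block. Then $1/G_q$ is the power mean of order $q-1$ of

$$
\sum_jZ_{ij}^2\,p_j\,e^{(\zeta_j-\zeta_i)/\sqrt q}
$$

over $i\sim p$ and $\zeta$. Each draw of $\zeta$ is followed by one matrix–vector product. We do not analyze the sampling error here.

## VI. Conclusion

For infinitely divisible similarities, which include all those used in the experiments of [1], axioms A1–A5 leave exactly the measures $G_q(p,Z^{\circ k})$. The order and the scale are the only choices that remain.

At the commonly used order $q=1$, neither LCR nor VS is among these measures, but they miss in different ways. LCR lies between the members with half and twice its scale, whatever the size or dimension of the dataset. VS can exceed any fixed member by an arbitrarily large factor. This gives an axiomatic reason for the preference for LCR expressed in [1], and it identifies $G_1$ as the measure to use when exact consistency across attributes matters.

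## Appendix: Other mathematical results

We assumed that similarities of joint records multiply. Among continuous, commutative and associative rules, this is only a choice of how similarity is parameterized.

**Theorem 3.** *Let $*$ be a continuous, commutative and associative operation on $[0,1]$ with $z*1=z$ and $z*0=0$. Use $*$ in place of multiplication of similarities in the definitions of a domain and of $X\vee Y$. If $S$ satisfies A1–A5, then*

$$
S(p,Z)=G_q\big(p,(\phi(Z_{ij}))_{ij}\big)
$$

*for some $q\in(0,\infty)$ and some continuous $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$, $\phi(1)=1$ and $\phi(z*w)=\phi(z)\phi(w)$. In particular, there is no solution for $z*w=\min(z,w)$ or $z*w=\max(z+w-1,0)$.*

*Proof.* The proofs of Lemmas 1–3 use the combination rule only through the facts that $1$ is neutral and $0$ is absorbing. They remain valid.

Fix $z$ and a measure representing $B(z)$. If $u_1u_2=0$ almost everywhere, set $\phi(z)=0$. Otherwise all the moments $M_{B(z)}(a,q-a)$ are positive. Identity (11) still holds, with every off-diagonal entry equal to $z*z$. The second-difference argument, applied to $-\log M_{B(z)}(a,q-a)$, then gives a number $\phi(z)\in(0,1]$ such that

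$$
M_{B(z)}(a,q-a)=\phi(z)^{2a(q-a)/q}.
$$

Lemma 3 gives $\phi(z*w)=\phi(z)\phi(w)$, $\phi(0)=0$ and $\phi(1)=1$.

By the intermediate value theorem, choose $w_{ij}$ with $w_{ij}*w_{ij}=Z_{ij}$. Identity (12) then holds for $*$. Step 3 of Lemma 4, with "positive" now meaning $\phi(Z_{ij})>0$, gives

$$
M_Z(b)=\prod_{i<j}\phi(Z_{ij})^{2b_ib_j/q}.
$$

Cases 1–3 in the proof of Theorem 1 now give the stated formula. They also show that $(\phi(Z_{ij}))_{ij}$ is infinitely divisible unless $q\in\{2,3,\dots\}$.

For continuity, suppose that $z_n\to z$ and, along a subsequence, $\phi(z_n)\to s$. Continuity of $S$ and of $G_q$ gives $G_q(\cdot,B(s))=G_q(\cdot,B(\phi(z)))$. By Lemmas 3 and 4 applied to $G_q$, this function determines $s$. Hence $s=\phi(z)$.

For the minimum, $\phi=\phi^2$. For the second rule, some $*$-power of each $z<1$ is zero, so $\phi=0$ on $[0,1)$. Neither is compatible with a continuous $\phi$ running from $0$ to $1$. ∎
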